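# A short proof of convergence to equilibrium for discretized gradient-like flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merlet and Nguyen proved convergence, stability and rate estimates for three time discretizations of a gradient-like system. These are the θ-scheme for a Lipschitz vector field, the backward Euler scheme under a one-sided Lipschitz condition, and a projected θ-scheme on a manifold with a uniform tubular neighborhood, under boundedness and Lipschitz assumptions. Their results require an angle and comparability condition, a small time step, and a Kurdyka–Łojasiewicz inequality (a Łojasiewicz inequality for the rates) at an accumulation point or a local minimizer. We give one short proof of all these results, based on an inequality for a single time step. It uses no change of metric and no comparison with a continuous flow. For the θ-scheme with a Lipschitz field, it also removes the one-sided Lipschitz hypothesis.

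## 1. Introduction

Let $G$ be a tangent vector field on a manifold $M\subset\mathbf R^d$, and suppose that the system
$$\dot u=G(u),\qquad u(t)\in M, \tag{1}$$
has a Lyapunov function $F$ satisfying the angle and comparability condition (H1) below. Let $(u_n)$ be a numerical solution with a small time step $\Delta t$, and put $t_n=n\Delta t$. For three schemes, under regularity assumptions recalled in Section 2, Merlet and Nguyen [12] established the following properties.

**Result 1.** *An accumulation point of $(u_n)$ at which $F$ satisfies a Kurdyka–Łojasiewicz inequality is the limit of the sequence.*

**Result 2.** *A local minimizer at which $F$ satisfies such an inequality is stable, uniformly in $\Delta t$.*

**Result 3.** *Under a Łojasiewicz inequality, the convergence in Result 1 is exponential or algebraic in $t_n$, according to the exponent.*

The proofs in [12] follow two routes. The θ-scheme and its projected version are reduced to the descent condition of Absil, Mahony and Andrews [1]. For the θ-scheme, this reduction uses the theorem of Bárta, Chill and Fašangová [6], which makes (1) a gradient system for a suitable metric. For the backward Euler scheme, the same metric is used to identify each iterate as a minimizer. The iterate is then compared with a trajectory of the continuous gradient flow, and the rate is obtained as in Merlet and Pierre [13].

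The schemes differ in the end of the step at which the velocity controls $\nabla F$, and the general theory of descent methods reflects this difference. Control at $u_n$ is the setting of [1]; see [11, 14] for manifolds and varieties. Control at $u_{n+1}$ is the setting of Attouch, Bolte and Svaiter [4], following [3]. There one sums an inequality between two consecutive steps, and the rates need a further argument. Frankel, Garrigos and Peypouquet [9] and Bento, Mordukhovich, Mota and Nesterov [7] treat both settings, with separate proofs. Alaa and Pierre [2] obtain convergence, stability and rates for many discretizations of gradient-like flows, including variable time steps. Implicit schemes are also studied in [10].

We remove the distinction at the outset. Write $f_n=F(u_n)-F(\varphi)$, where $\varphi$ is the point under study. For all three schemes, we show that near $\varphi$ and above the level $F(\varphi)$,
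$$f_n-f_{n+1}\ \ge\ \mu\,\Delta t\,\max\Big\{\frac{\|u_{n+1}-u_n\|}{\Delta t},\ \Lambda(f_n)\Big\}^2, \tag{2}$$
where $\mu>0$ and $\Lambda$ is an explicit non-decreasing function with $1/\Lambda$ integrable at $0$. The product of the two entries gives Results 1 and 2, and the square of the second gives Result 3. The properties of the schemes needed for (2) follow directly from (H1), in the Euclidean metric.

The ingredients have precedents. Inequality (2) comes from asking whether a step halves the energy, an alternative that we know from [13]. A similar alternative appears in the proof of the rates in [9, Theorem 4], and a square-root correction of the desingularizing function appears in [9, Theorem 3]. The passage from a length estimate to convergence is Łojasiewicz's classical argument, in the form of [1]; see also [5]. Our contribution is to use the alternative once, in the definition of $\Lambda$, so that one argument covers every scheme and every result. We claim no priority for the individual estimates, and we have not made a detailed comparison with [2].

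Section 2 states the theorem, and Section 3 proves it for abstract sequences. Sections 4 and 5 check the abstract hypotheses for the three schemes. The only non-elementary result we quote is a Lipschitz bound of Federer for the nearest-point map, needed for Taylor's inequality on a curved $M$. We do not repeat the two applications given in [12].

## 2. Hypotheses and statement of the theorem

Let $M\subset\mathbf R^d$ be an embedded $C^2$ manifold without boundary, let $G$ be a continuous tangent field, and let $F\in C^1(M,\mathbf R)$. Norms are Euclidean, $\nabla F$ is the tangential gradient, and $B(\varphi,r)=\{u\in M:\|u-\varphi\|<r\}$.

**Definition 2.1.** The *angle and comparability condition* holds if, for some $\gamma>0$,
$$\langle-\nabla F(u),G(u)\rangle\ \ge\ \frac\gamma2\big(\|G(u)\|^2+\|\nabla F(u)\|^2\big),\qquad u\in M. \tag{H1}$$
Decreasing $\gamma$ if necessary, we assume $\gamma\le1$. The *one-sided Lipschitz condition* holds if, for some $c\ge0$,
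$$\langle\nabla F(u)-\nabla F(v),u-v\rangle\ \ge\ -c\|u-v\|^2,\qquad u,v\in M. \tag{H2}$$

**Definition 2.2.** The function $F$ satisfies a *Kurdyka–Łojasiewicz inequality* at $\varphi\in M$ if
$$\Theta\big(|F(u)-F(\varphi)|\big)\le\|\nabla F(u)\|,\qquad u\in B(\varphi,\sigma), \tag{3}$$
for some $\sigma>0$ and some continuous non-decreasing $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$, $\Theta>0$ on $(0,\infty)$ and $\int_0^1ds/\Theta(s)<\infty$. It satisfies a *Łojasiewicz inequality* if one can take $\Theta(s)=s^{1-\nu}/\beta$ with $\beta>0$ and $0<\nu\le1/2$.

Fix $\theta\in[0,1]$ and write $p_n=(u_{n+1}-u_n)/\Delta t$. We consider three settings.

**(A) The θ-scheme.** Here $M=\mathbf R^d$, $G$ is $K$-Lipschitz, and
$$p_n=\theta G(u_{n+1})+(1-\theta)G(u_n).$$

**(B) The projected θ-scheme.** Here $u_{n+1}=\Pi(u_n+\Delta t\,v_n)\in M$, where $v_n\in T_{u_n}M$ solves
$$v_n=\theta\,G_{u_n}(u_n+\Delta t\,v_n)+(1-\theta)\,G_{u_n}(u_n).$$
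As in [12, Section 4.2], we assume that there are $K,Q,R,\delta>0$ with the following properties.

- Each map $G_u:u+T_uM\to T_uM$ is $K$-Lipschitz, and $G_u(u)=G(u)$.
- We have $\|G\|\le Q$, and $\nabla F:M\to\mathbf R^d$ is $K$-Lipschitz.
- Every point at distance less than $\delta$ from $M$ has a unique nearest point in $M$. In particular, $M$ is closed.
- The map $\Pi$, which may be the nearest-point map, satisfies
$$\|\Pi(u+v)-(u+v)\|\le R\|v\|^2,\qquad u\in M,\ v\in T_uM,\ \|v\|<\delta. \tag{4}$$

**(C) The backward Euler scheme.** Here $M=\mathbf R^d$, (H2) holds, and $p_n=G(u_{n+1})$.

**Theorem 2.3.** *Assume (H1) and one of (A), (B), (C). There is $\tau>0$ such that the following holds for every $\Delta t\in(0,\tau]$ and every solution $(u_n)$ of the scheme.*

1. *If $F$ satisfies a Kurdyka–Łojasiewicz inequality at an accumulation point $\varphi$ of $(u_n)$, then $u_n\to\varphi$ and $\nabla F(\varphi)=0$.*

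2. *Let $F$ satisfy a Kurdyka–Łojasiewicz inequality at a local minimizer $\varphi$, and let $\eta>0$. There is $\varepsilon\in(0,\eta)$, independent of $\Delta t$ and of the sequence, with the following property. If $\|u_N-\varphi\|<\varepsilon$ for some $N$, then $\|u_n-\varphi\|<\eta$ for all $n\ge N$, and $(u_n)$ converges in $M$.*

3. *If $F$ satisfies a Łojasiewicz inequality with exponent $\nu$ at an accumulation point $\varphi$ of $(u_n)$, then for all large $n$,*
$$\|u_n-\varphi\|\le\begin{cases}\lambda_1e^{-\lambda_2t_n}&\text{if }\nu=1/2,\\[2pt] \lambda_1\,t_n^{-\nu/(1-2\nu)}&\text{if }0<\nu<1/2.\end{cases}$$
*The constants $\lambda_1,\lambda_2>0$ depend only on $\beta$, $\nu$, $\tau$ and the constants in the hypotheses.*

This contains Corollaries 4.1 and 4.2 and Theorems 5.3–5.5 of [12], in the numbering of the preprint version. In setting (A), the statement in [12] also assumes (H2). We do not assume that the implicit equations have unique solutions.

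## 3. Abstract convergence results

In this section $M$ is closed, $\mu,\tau>0$ are fixed, and $0<\Delta t\le\tau$. We consider sequences in $M$ such that, for all $n$,
$$F(u_n)-F(u_{n+1})\ \ge\ \mu\,\Delta t\,\|p_n\|^2, \tag{D1}$$
$$\|p_n\|\ \ge\ \mu\min\big\{\|\nabla F(u_n)\|,\|\nabla F(u_{n+1})\|\big\}, \tag{D2}$$
$$\mu\|p_n\|\ \le\ \|\nabla F(u_n)\|. \tag{D3}$$

Let (3) hold at $\varphi$. We normalize $F(\varphi)=0$ and set
$$f_n=F(u_n),\qquad \Lambda(s)=\min\Big\{\mu\,\Theta(s/2),\ \sqrt{\frac{s}{2\mu\tau}}\Big\},\qquad \Psi(s)=\int_0^s\frac{dr}{\mu\Lambda(r)}.$$
The function $\Lambda$ is non-decreasing, and it is positive on $(0,\infty)$. The reciprocals of both entries of the minimum are integrable at $0$, so $\Psi$ is finite and continuous, with $\Psi(0)=0$.

We call step $n$ *local* if $u_n,u_{n+1}\in B(\varphi,\sigma)$ and $f_{n+1}\ge0$.

**Lemma 3.1.** *Under (D1) and (D2), every local step satisfies*
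$$f_n-f_{n+1}\ \ge\ \mu\,\Delta t\,\Lambda(f_n)^2, \tag{5}$$
$$\|u_{n+1}-u_n\|\ \le\ \Psi(f_n)-\Psi(f_{n+1}). \tag{6}$$

*Proof.* By (D1), $f_n\ge f_{n+1}\ge0$. If $f_{n+1}\ge f_n/2$, then (3) gives $\|\nabla F\|\ge\Theta(f_n/2)$ at both ends of the step. Thus $\|p_n\|\ge\Lambda(f_n)$ by (D2), and (5) follows from (D1). Otherwise, $f_n-f_{n+1}>f_n/2\ge\mu\tau\Lambda(f_n)^2$, and (5) holds again.

Together, (D1) and (5) are inequality (2). Their geometric mean gives
$$f_n-f_{n+1}\ge\mu\Lambda(f_n)\|u_{n+1}-u_n\|.$$
If $f_n>0$, divide by $\mu\Lambda(f_n)$ and use the monotonicity of $\Lambda$ to obtain (6). If $f_n=0$, then $f_{n+1}=0$, and $u_{n+1}=u_n$ by (D1). □

**Theorem 3.2.** *Sequences satisfying (D1)–(D3) have the three properties of Theorem 2.3. The constants $\lambda_1,\lambda_2$ depend only on $\mu,\tau,\beta,\nu$.*

*Proof.* The function
$$V(u)=\|u-\varphi\|+\Psi(|F(u)|)$$
is continuous and vanishes at $\varphi$. By (6), it does not increase during a local step. Suppose that $\rho>0$ has the following property:
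$$\text{step } n \text{ is local whenever } u_n\in B(\varphi,\rho). \tag{$*$}$$
If $V(u_N)<\rho$, then every step $n\ge N$ is local, by induction, since $\|u-\varphi\|\le V(u)$. Consequently,
$$\|u_n-\varphi\|\le V(u_N),\qquad \sum_{k\ge n}\|u_{k+1}-u_k\|\le\Psi(f_n),\qquad n\ge N, \tag{7}$$
and the sequence converges in $M$.

*Convergence.* The sequence $(f_n)$ is non-increasing and a subsequence tends to $0$, so $f_n\downarrow0$. Hence (D1) gives $\|u_{n+1}-u_n\|^2\le\tau F(u_n)/\mu$. Since $F$ is continuous and vanishes at $\varphi$, property $(*)$ holds for small $\rho$. Since $\varphi$ is an accumulation point, $V(u_N)<\rho$ for some $N$. The sequence therefore converges, and its limit is $\varphi$. Letting $n\to\infty$ in (D2) gives $\nabla F(\varphi)=0$.

*Stability.* Decrease $\sigma$ so that $F\ge0$ on $B(\varphi,\sigma)$. By (D3), $\|u_{n+1}-u_n\|\le\tau\|\nabla F(u_n)\|/\mu$. Since $\nabla F$ is continuous and vanishes at $\varphi$, property $(*)$ holds for some $\rho$ independent of $\Delta t$ and of the sequence. Choose $\varepsilon\in(0,\eta)$ such that $V<\min\{\rho,\eta\}$ on $B(\varphi,\varepsilon)$, and apply (7).

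*Rates.* Put $\lambda=\min\{\mu/(2\beta),(2\mu\tau)^{-1/2}\}$. Since $\nu\le1/2$, we have $\Lambda(s)\ge\lambda s^{1-\nu}$ on $[0,1]$. Take $N$ as in the proof of convergence, large enough that $N\ge1$ and $f_N\le1$. By (7),
$$\|u_n-\varphi\|\le\Psi(f_n)\le\frac{f_n^{\,\nu}}{\mu\lambda\nu},\qquad n\ge N. \tag{8}$$
Let $n\ge2N$. If $f_n=0$, then $u_n=\varphi$. Otherwise, with $\kappa=\mu\lambda^2/2$, inequality (5) yields
$$\kappa t_n\le\mu\lambda^2(n-N)\Delta t\le\sum_{k=N}^{n-1}\frac{f_k-f_{k+1}}{f_k^{\,2-2\nu}}\le\int_{f_n}^1\frac{ds}{s^{2-2\nu}}.$$
Thus $f_n\le e^{-\kappa t_n}$ if $\nu=1/2$, and $f_n\le((1-2\nu)\kappa t_n)^{-1/(1-2\nu)}$ if $\nu<1/2$. Inserting these bounds in (8) gives the rates. □

**Remark 3.3.** Condition (D3) is used only for stability, and it cannot simply be dropped. If $\psi$ is a critical point with $F(\psi)<F(\varphi)$, the sequence $\varphi,\psi,\psi,\dots$ satisfies (D1) and (D2) for small $\mu$. It also satisfies the descent hypothesis of the abstract stability statement [12, Theorem 3.2], which therefore needs an additional bound on the steps. The three schemes do satisfy (D3).

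**Remark 3.4.** The same argument gives the abstract convergence and rate statements [12, Theorems 3.1 and 3.4]. Their hypotheses are
$$f_n-f_{n+1}\ge C\|\nabla F(u_n)\|\,\|u_{n+1}-u_n\|,\qquad f_{n+1}=f_n\ \Rightarrow\ u_{n+1}=u_n,$$
with $C>0$, and, for the rates, $\|u_{n+1}-u_n\|\ge C_2\|\nabla F(u_n)\|$. Take $\Lambda=\Theta$, $\mu=C$ and $\Delta t=C_2$. Whenever $u_n\in B(\varphi,\sigma)$ and $f_{n+1}\ge0$, the first two hypotheses give (6), and the third then gives (5). The proof above applies with $\rho=\sigma$ and $\lambda=1/\beta$.

## 4. The θ-scheme and a projected θ-scheme

It remains to check (D1)–(D3), assuming (H1). From now on we consider one step and write $x=u_n$, $y=u_{n+1}$, $p=p_n$. We first observe that (H1) survives a small relative error in $G$.

**Lemma 4.1.** *If $z\in M$ and $\|p-G(z)\|\le\frac\gamma4\|p\|$, then*
$$\langle-\nabla F(z),p\rangle\ge\frac\gamma8\big(\|p\|^2+\|\nabla F(z)\|^2\big). \tag{9}$$
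*If this hypothesis holds at $z=x$, then (D2) and (D3) hold for every $\mu\le\gamma/8$.*

*Proof.* We have $\|G(z)\|^2\ge(3/4)^2\|p\|^2\ge\|p\|^2/2$. Hence, by (H1),
$$\langle-\nabla F(z),p\rangle\ge\frac\gamma4\|p\|^2+\frac\gamma2\|\nabla F(z)\|^2-\frac\gamma4\|p\|\,\|\nabla F(z)\|.$$
The inequality $2ab\le a^2+b^2$ gives (9). The last assertion follows from (9) and the Cauchy–Schwarz inequality. □

### 4.1. The θ-scheme in $\mathbf R^d$

**Lemma 4.2.** *In setting (A), if $K\tau\le\gamma/4$, then (D1)–(D3) hold with $\mu=\gamma/8$.*

*Proof.* For every $z$ on the segment $[x,y]$,
$$\|p-G(z)\|\le\theta K\|y-z\|+(1-\theta)K\|x-z\|\le K\Delta t\,\|p\|\le\frac\gamma4\|p\|.$$
Lemma 4.1 therefore applies on the whole segment. At $z=x$ it gives (D2) and (D3). Inserting (9) in the identity
$$F(x)-F(y)=\Delta t\int_0^1\big\langle-\nabla F\big(x+s(y-x)\big),p\big\rangle\,ds \tag{10}$$
gives (D1). □

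### 4.2. The projected θ-scheme

In setting (B), we replace (10) by Taylor's inequality
$$F(y)-F(x)\le\langle\nabla F(x),y-x\rangle+2K\|y-x\|^2,\qquad x,y\in M,\ \|y-x\|\le\delta. \tag{11}$$
This inequality is standard, but we include its justification. Federer's estimate [8, Theorem 4.8(8)] says that if every point at distance less than $\delta$ from a closed set has a unique nearest point in it, then the nearest-point map $P$ is $\delta/(\delta-r)$-Lipschitz on the points at distance at most $r<\delta$. Taking $r=\delta/2$, we see that $\zeta(s)=P(x+s(y-x))$, $0\le s\le1$, is a $2\|y-x\|$-Lipschitz path from $x$ to $y$ in $M$. Hence
$$F(y)-F(x)-\langle\nabla F(x),y-x\rangle=\int_0^1\langle\nabla F(\zeta(s))-\nabla F(x),\zeta'(s)\rangle\,ds\le4K\|y-x\|^2\int_0^1s\,ds,$$
which is (11).

**Lemma 4.3.** *In setting (B), if $(K+2QR)\tau\le\gamma/32$ and $3Q\tau\le\delta$, then (D1)–(D3) hold with $\mu=\gamma/16$.*

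*Proof.* Write $v=v_n$. The equation for $v$ gives $\|v-G(x)\|\le K\tau\|v\|\le\|v\|/2$, so $\|v\|\le2Q$ and $\Delta t\,\|v\|<\delta$. By (4),
$$\|p-v\|\le R\,\Delta t\,\|v\|^2\le2QR\tau\|v\|\le\|v\|/2.$$
Therefore $\|v\|\le2\|p\|$ and $\|p\|\le3Q$, and
$$\|p-G(x)\|\le(K+2QR)\tau\|v\|\le\frac\gamma{16}\|p\|.$$
Lemma 4.1 at $z=x$ gives (D2) and (D3). Since $\|y-x\|\le3Q\tau\le\delta$, we can combine (11) with (9) to obtain
$$F(x)-F(y)\ge\Big(\frac\gamma8-2K\tau\Big)\Delta t\,\|p\|^2\ge\frac\gamma{16}\Delta t\,\|p\|^2.\qquad\square$$

## 5. The backward Euler scheme in $\mathbf R^d$

Let $a>0$ be any constant such that $\langle-\nabla F,G\rangle\ge a\|G\|^2$ on $\mathbf R^d$. By (H1), the choice $a=\gamma/2$ is always possible.

**Lemma 5.1.** *In setting (C), if $c\tau<a$, then (D1)–(D3) hold with $\mu=\min\{a-c\tau,\gamma/2\}$.*

*Proof.* Since $p=G(y)$, condition (H1) and the Cauchy–Schwarz inequality give $\|p\|\ge\frac\gamma2\|\nabla F(y)\|$, which implies (D2). For $z=y-s\,\Delta t\,p$ with $0\le s\le1$, condition (H2) applied to $z$ and $y$ gives
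$$\langle-\nabla F(z),p\rangle\ge\langle-\nabla F(y),p\rangle-cs\,\Delta t\,\|p\|^2\ge(a-c\tau)\|p\|^2.$$
Inserting this in (10) gives (D1), and taking $z=x$ gives (D3). □

*Proof of Theorem 2.3.* Choose $\tau$ and $\mu$ as in Lemma 4.2, 4.3 or 5.1, according to the setting, and apply Theorem 3.2. □

**Remark 5.2.** The metric $g$ of [12] satisfies $\langle-\nabla F,G\rangle=\|G\|_g^2\ge c_1^2\|G\|^2$ for a constant $c_1>0$, and the time steps considered in Section 5 of that paper are those below $c_1^2/c$. Taking $a=c_1^2$, we see that Theorem 2.3 holds in setting (C) for every $\tau<c_1^2/c$. Dispensing with the metric thus excludes none of these time steps.
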